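# Distributed Linear Bandits with Time-varying Action Sets: The Communication Price of Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much $M$ agents must communicate to learn a $d$-dimensional linear bandit whose action sets change arbitrarily over $T$ steps. The answer depends on the number $G$ of different sequences of action sets that the agents see. For $G=1$, the setting of the DisLinUCB protocol of Wang, Hu, Chen and Wang, we reduce the cost of near-optimal regret from $O(M^{1.5}d^3)$ to $\tilde O(Md)$ numbers, which is optimal up to logarithmic factors. For general $G$, with $M\ge d$ and $T$ at least polynomial in $d$, we determine the whole trade-off between regret and the communication budget $C$, up to logarithmic factors in both. Between the budgets $Md$ and $Gd^2$, the minimax regret is $d\sqrt{MT}\max\{1,G\sqrt{d/C}\}$. Near-optimal regret costs $\tilde\Theta(Md+Gd\min\{G,d\})$, so $\sqrt M$ different sequences cost no more than one.

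## 1 Introduction

In many uses of linear bandits, the available actions change from step to step. Articles are published and withdrawn, and products go out of stock. When several agents learn the same reward model, pooling their observations lowers their regret, but it also consumes bandwidth. Some agents face the same choices, for instance machines that serve one regional catalogue. Others face unrelated choices.

Wang, Hu, Chen and Wang [1] showed that for a fixed action set, $\tilde O(Md)$ transmitted numbers give nearly the regret of a centralized learner. For time-varying action sets they proposed DisLinUCB, which exchanges Gram matrices and transmits $O(M^{1.5}d^3)$ numbers. In their formulation all agents see the same set at each step. Their analysis does not need this, and later work usually gives each agent its own set. How much of the gap between $Md$ and $M^{1.5}d^3$ is necessary?

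In this paper we show that variation over time costs only logarithmic factors. Variation across agents has a polynomial price, and we compute it. To cover both formulations, we divide the agents into $G$ groups, each with its own sequence of action sets.

For one group we give the DisProbe protocol, which never transmits a vector or a matrix. For several groups we give the DisPool protocol, together with a matching lower bound.

### 1.1 Problem Setting

**Communication Model.** As in [1], agents exchange packets with a server without delay, and the cost is the total number of packets in both directions. A packet has $B=\kappa\lceil\log_2T\rceil$ bits, where $\kappa$ is a sufficiently large fixed constant. Some bound on precision is needed, since one exact real number can encode a whole matrix.

Communication takes place in slots, placed at fixed positions before and after the actions. There are at most $2^B$ slots in total. In a slot, each link carries at most one packet in each direction. Silence is free, and our lower bounds account for the information that silence and timing carry. Public and private randomness are allowed.

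**Distributed Linear Bandits.** The agents form $G$ known groups of $m=M/G$ members. At step $t$, the members of group $g$ see a nonempty compact subset $\mathcal D_{t,g}$ of the unit ball in $\mathbb R^d$. The server and the other groups do not see it. The sets are arbitrary but fixed in advance.

Agent $i$, in group $g(i)$, chooses $x_{t,i}\in\mathcal D_{t,g(i)}$ and observes $y_{t,i}=\langle x_{t,i},\theta^*\rangle+\eta_{t,i}$, where $\|\theta^*\|\le1$. Given the past and the current actions, the noises are independent, have mean zero and lie in $[-1,1]$. The regret is
$$REG(T)=\sum_{t=1}^T\sum_{i=1}^M\Big(\max_{x\in\mathcal D_{t,g(i)}}\langle x,\theta^*\rangle-\langle x_{t,i},\theta^*\rangle\Big).$$
The model of [1] is $G=1$, and fully private action sets are $G=M$.

Let $\mathcal R(C)$ be the minimax expected regret over protocols whose expected cost is at most $C$ on every instance. We call regret $\tilde O(d\sqrt{MT})$ *near-optimal*. Throughout, $T\ge\max\{M,d,3\}$, a tilde on $O$ or $\Theta$ hides powers of $\log T$, and $\|x\|_V^2=x^\top Vx$. The constants $c>0$ and $d_0$ depend only on $\kappa$.

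### 1.2 Our Contribution

Table 1 lists the results. Agents that run LinUCB [2] separately have regret $\tilde O(Md\sqrt T)$ at no cost.

| Setting | Result | Regret | Communication |
|---|---|---|---|
| $G=1$ | DisLinUCB [1] | $O(d\sqrt{MT}\log^2T)$ | $O(M^{1.5}d^3)$ |
| | DisProbe (Sec. 3.2) | $O(d\sqrt{MT}\log^{1.5}T)$ | $O(Md\log^2T)$ |
| | Lower bound (Sec. 3.4) | $\Omega(Md\sqrt T)$ | $C\le cMd/\log T$ |
| Any $G$ | Lazy DisPool, $N\ge\max\{d,G\}$ (Sec. 4.1) | $\tilde O(\sqrt{NdMT})$ | $\tilde O(Md+d^2+G^2d^2/N)$ |
| | Eager DisPool (Sec. 4.1) | $\tilde O(d\sqrt{MT})$ | $\tilde O(Md+Gd^2)$ |
| | Lower bound (Sec. 4.3) | $\Omega(d\sqrt{MT}\cdot G\sqrt{d/C})$ | $Gd\le C\le cGd^2$ |

*Table 1: Upper and lower bounds for time-varying action sets.*

**One Group.** DisProbe is deterministic. Up to logarithmic factors, it handles time-varying sets at the cost that [1] pays for a fixed set. Unlike DisLinUCB, it uses a number of packets that grows polylogarithmically with $T$.

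**Several Groups.** For $M\ge d$ and $T\ge d^{13}$, the bounds match along the entire trade-off (Corollary 5). The cost of near-optimal regret stays at $\tilde\Theta(Md)$ until $G$ reaches $\max\{\sqrt M,M/d\}$, and grows from there. For $M<d$, the only further gap is the additive $d^2$ in the cost of lazy DisPool.

## 2 Related Work

Several protocols for adversarial action sets follow DisLinUCB in exchanging Gram matrices. Li and Wang [3] and He et al. [4] treat asynchronous agents with $\tilde O(dM^2)$ such exchanges. Fan et al. [5] treat finite action sets with $\tilde O(d^{1.5}M^{1.5})$ exchanges in the synchronous case. Yang et al. [6] send low-rank sketches instead, and their regret bound depends on the spectral tail of the data. Our protocols need no spectral assumption.

The closest lower bound is due to Amani et al. [7]. For stochastic contexts, they show that fewer than $Md/64$ bits force regret $\Omega(M\sqrt{dT})$, and they give a protocol of cost $\tilde O(Md)$. Our Theorem 2 adapts their information-counting idea to one large action set. Salgia and Zhao [8] study the number of bits needed on the uplink and downlink. Counting information about $\theta^*$ cannot prove our Theorem 4, because $d$ packets describe $\theta^*$ accurately enough.

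Another line of work concerns a single distributed regression problem [9, 10]. Ghadiri et al. [10] solve one on $G$ machines with $\tilde O(Gd+d^2)$ communication, for logarithmic word length and polynomial condition number. DisPool uses their combination of leverage-score sampling and Richardson iteration. It also uses a chain of approximations in the style of [11], and the determinant accounting of online row sampling [12], so that the $d^2$ term is paid once over all regressions.

We borrow three other tools. The quadratic exploration bonus appears in reward-biased maximum likelihood [13] and in [14]. Dyadic rebuilding goes back to Bentley and Saxe [15]. Unbiased compression by shared random projections is used in distributed optimization [16]. The last step of our main lower bound is a real-valued form of the inner-product discrepancy argument of Chor and Goldreich [17]. Hidden orthogonality relations also underlie the quadratic space lower bounds of Dagan, Kur and Shamir [18].

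## 3 Main Results for One Group

We first recall a single-agent action rule, then describe DisProbe, and end with a lower bound. The notation allows general $G$, since Section 4 reuses it.

### 3.1 Quadratic Bonus for Single-agent Linear Bandits

Given an estimate $\tilde\theta$, a Gram matrix $V$ and a parameter $\gamma\ge1$, the agent plays a maximizer of
$$\langle x,\tilde\theta\rangle+\gamma\|x\|_{V^{-1}}^2. \tag{1}$$
The regret of this action $x$ is at most $2\gamma\|x\|_{V^{-1}}^2+\|\tilde\theta-\theta^*\|_V^2/(2\gamma)$. The rule needs no confidence radius. With several agents, it is therefore enough to control the *sum* of their errors, each measured in the agent's own Gram matrix.

### 3.2 The DisProbe Protocol

All members of a group play the same action $x_{t,g}$, breaking ties by a common rule. One member is the *leader*. Let $\bar y_{t,g}$ be the group's average reward, and set
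$$V_{t,g}=\tfrac1MI+\sum_{s\le t}x_{s,g}x_{s,g}^\top,\qquad \Gamma_g(s,t)=\ln\frac{\det V_{t,g}}{\det V_{s,g}}.$$
Every member knows these quantities without communicating.

The group has a *reference estimate* $\hat\theta_{t,g}$. In DisProbe it is
$$\hat\theta_{t,g}=V_{t,g}^{-1}\sum_{s\le t}x_{s,g}\bar y_{s,g}.$$
Nobody assembles this vector. It is an average of vectors held by the members, so one inner product with it costs $O(m)$ packets. The protocol evaluates such inner products on a few vectors, called *probes*, and stores the answers as *labels*.

For an integer $n\ge1$, let $n^-$ be $n$ minus the largest power of two dividing $n$.

**Protocol 1 (DisProbe).** Each group starts with $W_g=I/M$ and $\tilde\theta_{0,g}=0$. At step $t$:

1. Each member plays (1) with $\tilde\theta_{t-1,g}$ and $V_{t-1,g}$.
2. While $R=V_{t,g}-W_g$ satisfies $u^\top Ru>u^\top W_gu$ for some $u$, the members choose such a $u$ by a common rule. They create the probe $v=Ru/\sqrt{u^\top Ru}$ and add $vv^\top$ to $W_g$.
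3. Leaders announce each new probe with one packet. The server numbers the probes of all groups consecutively.
4. For each new number $n$ in turn, every probe $v$ numbered in $(n^-,n]$ gets the new label $\mathrm{lab}(v)=\langle v,\hat\theta_{t,g}\rangle$, where $g$ is its group. The server collects the summands and returns the label to the members.
5. Each member sets $\tilde\theta_{t,g}=W_g^{-1}\sum_v\mathrm{lab}(v)\,v$, summing over the probes of its group.

Relabelling is what keeps the error small. If each probe kept its first label, the errors of about $d$ different reference estimates could add up. With step 4, all current labels come from $O(\log T)$ moments in time.

### 3.3 Regret and Communication Efficiency of DisProbe

**Theorem 1.** *For $G=1$, DisProbe with $\gamma=\sqrt{T\ln T/M}$ has expected regret $O(d\sqrt{MT}\log^{1.5}T)$ and communication cost $O(Md\log^2T)$.*

We sketch the argument here and prove it in Appendix A.

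**Regret.** Labels assigned at one moment have total squared error at most the squared error of the reference estimate at that moment. The probes approximate $V_{t,g}$ within a factor of two. Hence $\tilde\theta$ is as accurate as $\hat\theta$, up to a logarithmic factor.

**Communication.** Each probe doubles $\det W_g$, so there are $O(d\log T)$ probes. Each is labelled $O(\log T)$ times.

### 3.4 Lower Bound

**Theorem 2.** *Let $d\ge d_0$ and $T\ge d^2$. For every $G$, if $C\le cMd/\log T$ then $\mathcal R(C)\ge Md\sqrt T/200$. For every $C$, $\mathcal R(C)\ge d\sqrt{MT}/200$.*

The second statement is the usual centralized bound. The proof, in Appendix B, uses a fixed hypercube. For one group, regret therefore falls from its isolated value to its centralized value within a polylogarithmic range of budgets.

## 4 Main Results for Several Groups

Groups that run DisProbe separately lose a factor $\sqrt G$ in regret. In this section we show how much of that factor a given budget recovers.

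### 4.1 The DisPool Protocol

Write $V_t=m\sum_gV_{t,g}$ for the pooled Gram matrix. DisPool occasionally calls a subroutine `Synchronize`, which gives the leaders a vector $\theta^{\rm pool}$ with $\|\theta^{\rm pool}-\theta^*\|_{V_t}^2=\tilde O(d)$. Ordinary members never receive this vector. They benefit from it only through labels.

**Protocol 2 (DisPool).** Run Protocol 1, testing between steps 3 and 4 whether to call `Synchronize`. Let $\tau$ be the time of the latest call, with $\tau=0$ and $\theta^{\rm pool}=0$ initially. There are two modes.

- **Lazy mode, with parameter $N\ge\max\{d,G\}$.** Each leader reports $\lfloor G\,\Gamma_g(\tau,t)/N\rfloor$ whenever it increases. The server synchronizes when these values sum to at least $G$. The reference estimate is
$$\hat\theta_{t,g}=V_{t,g}^{-1}\Big(V_{\tau,g}\theta^{\rm pool}+\sum_{\tau<s\le t}x_{s,g}\bar y_{s,g}\Big). \tag{2}$$
- **Eager mode, with $N=d$.** Leaders upload their probes, so the server knows the current matrix $\overline W_t=m\sum_gW_g$. It synchronizes when $\det\overline W_t>2\det\overline W_\tau$. The reference estimate is $\theta^{\rm pool}$.

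In both modes $\gamma=\sqrt{NT/(Md)}$. A label still costs $O(m)$ packets, since the leader supplies the term containing $\theta^{\rm pool}$.

Collecting a full vector from every agent would cost $Md$ per synchronization, which is too much. Instead, each agent sends random projections of a residual vector, and their number is about the squared norm of that vector. Appendix C gives the details.

### 4.2 Regret and Communication Efficiency of DisPool

**Theorem 3.** *Lazy DisPool has expected regret $\tilde O(\sqrt{NdMT})$ and communication cost $\tilde O(Md+d^2+G^2d^2/N)$. Eager DisPool has expected regret $\tilde O(d\sqrt{MT})$ and communication cost $\tilde O(Md+Gd^2)$.*

*Proof sketch.* After a synchronization, the summed error of the agents is $\tilde O(d)$. In lazy mode it then grows with $\sum_g\Gamma_g(\tau,t)$, which the trigger keeps below $2N$. There are $\tilde O(Gd/N)$ synchronizations in lazy mode and $\tilde O(d)$ in eager mode. Each costs $\tilde O(Gd)$, apart from costs that total $\tilde O(Md+d^2)$ over the run. The full proof is in Appendix D.

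### 4.3 Lower Bound

**Theorem 4.** *Let $d\ge d_0$, $T\ge d^{13}$ and $C\le cGd^2$. Then*
$$\mathcal R(C)\ge c\,d\sqrt{MT}\,\min\big\{\sqrt G,\ G\sqrt{d/C}\big\}.$$

*Proof sketch.* The instance has $r\approx C/(Gd)$ phases. In phase $j$, a group must decide $k\approx d/r$ signs. Each sign is masked by the inner product of a private vector with a hidden vector $w_j$.

We take $w_j=w_{j-1}+s_jp_j$, where $p_j$ is a random vector and $s_j$ is a random bit. Extra coordinates make all phases consistent with one $\theta^*$, while keeping $s_j$ hidden from everyone until phase $j$. To know $w_j$ in advance, a group would have to know both of its possible values, and hence $p_j$. The budget does not allow this in most phases. When $w_j$ is still uncertain, a Fourier argument shows that removing the mask needs $\Omega(d)$ packets. Otherwise the group must learn the signs from its own rewards. The full proof is in Appendix E.

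**Corollary 5.** *Let $M\ge d\ge d_0$ and $T\ge d^{13}$. There is $\ell=(\log T)^{O(1)}$ such that*
$$\mathcal R(C)=\begin{cases}\tilde\Theta(Md\sqrt T),& C\le Md/\ell,\\[2pt] \tilde\Theta\big(d\sqrt{MT}\max\{1,G\sqrt{d/C}\}\big),& \ell Md\le C\le cGd^2,\\[2pt] \tilde\Theta(d\sqrt{MT}),& C\ge \ell(Md+Gd^2).\end{cases}$$
*Put $C^*=Md+Gd\min\{G,d\}$. Near-optimal regret is attainable at cost $\tilde O(C^*)$. Regret at most $\alpha d\sqrt{MT}$, with $1\le\alpha<\sqrt M/200$, requires cost $\Omega(C^*/(\alpha^2\log T))$.*

*Proof.* The lower bounds on $\mathcal R(C)$ are Theorems 2 and 4. The three upper bounds come from isolated LinUCB, lazy mode with $N=\max\{d,\ell G^2d^2/C\}$, and eager mode.

For cost $\tilde O(C^*)$, use lazy mode with $N=d$ if $G\le d$, and eager mode otherwise.

Conversely, Theorem 2 gives $C>cMd/\log T$. If $\alpha\ge c\sqrt G$, this suffices, because $G^2d/\alpha^2\le Md/c^2$. Otherwise Theorem 4 also gives $C\ge\min\{cGd^2,c^2G^2d/\alpha^2\}$. ∎

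The statements about $C^*$ also hold for $M<d$ when $G=1$ or $G\ge\sqrt d$. In the remaining cases, we do not know whether the additive $d^2$ is necessary.

## A Proof of Theorem 1

The lemmas here hold for every $G$ and any reference estimates. Define
$$\widehat E_t=m\sum_g\|\hat\theta_{t,g}-\theta^*\|_{V_{t,g}}^2,\qquad \widetilde E_t=m\sum_g\|\tilde\theta_{t,g}-\theta^*\|_{V_{t,g}}^2.$$
Note that $\Gamma_g(0,T)\le d\ln(1+MT)$.

**Fact 1.** *Call $(n^-,n]$ the block of $n$.*

1. *The blocks of $n,n^-,n^{--},\dots$ partition $\{1,\dots,n\}$ into at most $1+\log_2n$ parts.*
2. *If $n'$ lies in the block of $n$, then so does the whole block of $n'$.*
3. *An integer lies in at most $1+\log_2n$ of the blocks of $1,\dots,n$.*

The first two parts follow from the binary expansion. The third holds because distinct blocks of equal length are disjoint.

**Lemma A.1.** *With probability $1-O(T^{-8})$, for all $0\le s\le t\le T$, all groups $g$ and all members $i$ of $g$, both*
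$$\Big\|\sum_{s<j\le t}x_{j,g}\eta_{j,i}\Big\|_{V_{t,g}^{-1}}^2\quad\text{and}\quad m\Big\|\sum_{s<j\le t}x_{j,g}\bar\eta_{j,g}\Big\|_{V_{t,g}^{-1}}^2$$
*are at most $\Gamma_g(s,t)+20\ln T$, where $\bar\eta_{j,g}$ is the group's average noise. Moreover, $\|\sum_{j\le t}\sum_ix_{j,i}\eta_{j,i}\|_{V_t^{-1}}^2=O(d\log T)$.*

*Proof.* Theorem 1 of [2] states the following. Let $x_j$ be predictable, let $\eta_j$ be conditionally sub-Gaussian with variance proxy $\sigma^2$, and let $A_t=A_0+\sum_{j\le t}x_jx_j^\top$ with $A_0\succ0$. With probability $1-\delta$, for all $t$,
$$\Big\|\sum_{j\le t}x_j\eta_j\Big\|_{A_t^{-1}}^2\le\sigma^2\Big(\ln\frac{\det A_t}{\det A_0}+2\ln\frac1\delta\Big).$$
Take $\delta=T^{-10}$. Apply this conditionally from every start time, to each agent with $\sigma^2=1$ and to each group with $\sigma^2=1/m$. Apply it once more to the pooled sequence. There are $O(T^2)$ applications. ∎

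**Lemma A.2.** *$REG(T)\le8\gamma Md\ln(1+MT)+\frac T{2\gamma}\max_{t<T}\widetilde E_t$.*

*Proof.* Fix a step and a group, with estimate $\tilde\theta$ and matrix $V$. Let $e=\|\tilde\theta-\theta^*\|_V^2$. Every $x$ satisfies
$$|\langle x,\tilde\theta-\theta^*\rangle|\le\gamma\|x\|_{V^{-1}}^2+e/(4\gamma).$$
Apply this to the optimal action, then use (1), then apply it to the played action $x$. The regret of $x$ is at most $2\gamma\|x\|_{V^{-1}}^2+e/(2\gamma)$.

It is also at most $2\le2\gamma$. We may therefore replace $\|x\|_{V^{-1}}^2$ by $\min\{1,\|x\|_{V^{-1}}^2\}\le2\ln(1+\|x\|_{V^{-1}}^2)$. These logarithms sum over time to $\Gamma_g(0,T)$. ∎

**Lemma A.3.** *After step 2 of Protocol 1, $W_g\preceq V_{t,g}\preceq2W_g$. Each group creates at most $d\log_2(1+MT)$ probes.*

*Proof.* If $R\succeq0$, Cauchy–Schwarz gives $\langle x,v\rangle^2=(x^\top Ru)^2/u^\top Ru\le x^\top Rx$. So $vv^\top\preceq R$, and $W_g\preceq V_{t,g}$ is preserved. Also
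$$\|v\|_{W_g^{-1}}^2\ge\frac{\langle u,v\rangle^2}{u^\top W_gu}=\frac{u^\top Ru}{u^\top W_gu}>1,$$
so each probe at least doubles $\det W_g$. This bounds the number of probes. The loop therefore ends, and it ends with $R\preceq W_g$. ∎

**Lemma A.4.** *$\widetilde E_t\le2+O(\log T)\max_{s\le t}\widehat E_s$. Steps 3 and 4 cost $O(Md\log^2T)$ in total.*

*Proof.* Let $\delta_v=\mathrm{lab}(v)-\langle v,\theta^*\rangle$. Let $X$ have as its rows the probes of group $g$, followed by the rows of $I/\sqrt M$. Let $z=((\delta_v)_v,-\theta^*/\sqrt M)$. Then $W_g=X^\top X$ and $\tilde\theta_{t,g}-\theta^*=(X^\top X)^{-1}X^\top z$. Orthogonal projection does not increase norms, so
$$\|\tilde\theta_{t,g}-\theta^*\|_{W_g}^2\le\|z\|^2\le\tfrac1M+\sum_{v\text{ of }g}\delta_v^2.$$
By Lemma A.3, $\widetilde E_t\le2+2m\sum_v\delta_v^2$, where the sum covers all groups.

Let $n$ be the latest probe number, and partition the probes as in Fact 1.1. By Fact 1.2, the current labels in each part were assigned at a single step $s$. The outer products of the probes of group $g$ in that part sum to at most $V_{s,g}$. Hence the part contributes at most $\widehat E_s$ to $m\sum_v\delta_v^2$. There are $O(\log T)$ parts.

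Finally, there are $O(Gd\log T)$ probes. By Fact 1.3, each is labelled $O(\log T)$ times, at cost $O(m)$ each time. ∎

**Proof of Theorem 1.**

**Regret:** With one group,
$$\hat\theta_{t,1}-\theta^*=V_{t,1}^{-1}\Big(\sum_{s\le t}x_{s,1}\bar\eta_{s,1}-\theta^*/M\Big).$$
On the event of Lemma A.1, this gives $\widehat E_t=O(d\log T)$. Lemma A.4 then gives $\widetilde E_t=O(d\log^2T)$, and Lemma A.2 gives the stated bound. The failure event contributes $O(1)$, since regret never exceeds $2MT$.

**Communication:** Only steps 3 and 4 send packets, so Lemma A.4 applies. ∎

**Finite precision:** Each summand of a label is polynomially bounded in $T$. Round it to a multiple of $T^{-10}$. The squared rounding errors of all labels, multiplied by $m$, sum to at most $1$. Lemma A.4 therefore holds with its right-hand side doubled and increased by a constant. All members receive the same rounded label, so they continue to play the same action.

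## B Proof of Theorem 2

Both lower bounds use rewards in $\{\pm\frac12\}$. Let $P_\mu$ be the law on this set with mean $\mu$. Bounding relative entropy by the $\chi^2$ divergence gives, in nats,
$$\mathrm{KL}(P_\mu\|P_{\mu'})\le\tfrac{16}3(\mu-\mu')^2\qquad(|\mu|,|\mu'|\le\tfrac14). \tag{3}$$

The *record* of some links over a period lists the slot, agent, direction and content of each packet on those links. It determines everything that happens on them, including silence.

**Fact 2.** *Records have a prefix-free code in which a record of $q$ packets takes at most $4Bq+1$ bits.*

Indeed, use $B$ bits each for slot, agent and content, one bit for direction, and one bit to say whether a packet follows.

**Proof of Theorem 2.** Let every action set be $\{a/\sqrt d:a\in\{\pm1\}^d\}$. Let $\theta^*=\epsilon\sqrt d\,\sigma$, with $\sigma$ uniform on $\{\pm1\}^d$ and $\epsilon=1/(100\sqrt T)$. Then $\|\theta^*\|\le\frac14$.

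Fix an agent, with actions $a_t$, rewards $y_t$ and means $\mu_t=\epsilon\langle a_t,\sigma\rangle$. We first bound the information in its rewards, using online gradient descent as a predictor. Set $\nu_1=0$ and $\hat\mu_t=\epsilon\langle a_t,\nu_t\rangle$. Let $\nu_{t+1}$ be the projection of $\nu_t+(y_t-\hat\mu_t)a_t/\sqrt T$ onto $[-1,1]^d$. Then
$$\mathbb E\|\nu_{t+1}-\sigma\|^2\le\mathbb E\|\nu_t-\sigma\|^2-\frac{2}{\epsilon\sqrt T}\mathbb E(\mu_t-\hat\mu_t)^2+\frac dT.$$
Summing gives $\sum_t\mathbb E(\mu_t-\hat\mu_t)^2\le\epsilon d\sqrt T=d/100$.

Let $\mathcal V$ consist of the agent's coins, including the public ones, its rewards and its record $\Pi$. Apply the chain rule to $I(\sigma;\mathcal V)$ in time order. The slots contribute at most $H(\Pi)$. The reward $y_t$ contributes at most $\mathbb E\,\mathrm{KL}(P_{\mu_t}\|P_{\hat\mu_t})$, because the earlier view determines $\hat\mu_t$. By (3),
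$$I(\sigma;\mathcal V)\le H(\Pi)+0.06d.$$
By Fact 2, for small $c$ and large $d_0$, the average of $H(\Pi)$ over agents is at most $d/16$. So the average of $I(\sigma;\mathcal V)$ is at most $d/8$.

Let $\bar a=\frac1T\sum_ta_t$. Pinsker's inequality and the independence of the coordinates of $\sigma$ give
$$\mathbb E\langle\bar a,\sigma\rangle\le\sum_h\sqrt{2I(\sigma_h;\mathcal V)}\le\sqrt{2d\,I(\sigma;\mathcal V)}.$$
This is at most $d/2$ on average over agents. An agent's expected regret is $\epsilon T(d-\mathbb E\langle\bar a,\sigma\rangle)$, so the total is at least $Md\sqrt T/200$.

For the second statement, apply the same argument to one learner that makes all $MT$ pulls and has no record. ∎

## C Detailed Description of Synchronize

Let the $e$-th call occur at time $t=t_e$, with $t_0=0$. The server announces each call to all agents. Put $I_e=(t_{e^-},t_e]$. Leader $g$ stores vectors $\tilde b_{e,g}$, and the server stores matrices $H_e$. Initially $\tilde b_{0,g}=0$ and $H_0=I=V_0$. All randomness below is fresh.

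**Collect:** For $s\in I_e$, let $\hat y_{s,g}$ be $\langle x_{s,g},\tilde\theta_{t-1,g}\rangle$ clipped to $[-1,1]$. Member $i$ of group $g$ computes
$$\rho_i=V_{t,g}^{-1/2}\sum_{s\in I_e}x_{s,g}(y_{s,i}-\hat y_{s,g}),\qquad n_i=1+\lfloor\|\rho_i\|^2\rfloor.$$
It takes $n_i$ independent public uniform sign vectors $\sigma_{i,l}$. It sends the numbers $\langle\sigma_{i,l},\rho_i\rangle$ to its leader through the server. The leader forms
$$\hat\rho_i=\frac1{n_i}\sum_l\sigma_{i,l}\langle\sigma_{i,l},\rho_i\rangle,\qquad \tilde b_{e,g}=\tilde b_{e^-,g}+\sum_{i\in g}\Big(V_{t,g}^{1/2}\hat\rho_i+\sum_{s\in I_e}x_{s,g}\hat y_{s,g}\Big).$$
Write $\tilde b_e=\sum_g\tilde b_{e,g}$.

**Precondition:** In eager mode, the server sets $H_e=\frac32\overline W_t$.

In lazy mode, the leaders hold the vectors $a=\sqrt m\,x_{s,g}$ for $s\in I_e$. Put $p=\lceil\log_2(2T^2)\rceil$, $\alpha_l=2^{l-p}$, $\varepsilon=1/(4+4\log_2T)$ and $\tilde K_0=H_{e^-}$. For $l=1,\dots,p$:

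1. The server draws a $q\times d$ matrix $S$ with independent uniform entries $\pm1/\sqrt q$, where $q=O(\log T)$. It sends $S\tilde K_{l-1}^{-1/2}$ to the leaders.
2. A leader selects each of its vectors $a$ independently with probability
$$\pi_a=\min\{1,\ c_2\varepsilon^{-2}\alpha_l\|S\tilde K_{l-1}^{-1/2}a\|^2\ln T\},$$
where $c_2$ is a large constant. For each selected $a$, it uploads $\sqrt{\alpha_l/\pi_a}\,a$.
3. The server sets $\tilde K_l=H_{e^-}+\alpha_l\sum_{a\text{ selected}}aa^\top/\pi_a$.

Finally, $H_e=\tilde K_p$.

**Solve:** Starting from $\theta=0$, the server runs $O(\log T)$ iterations of
$$\theta\leftarrow\theta+\tfrac12H_e^{-1}\sum_g(\tilde b_{e,g}-mV_{t,g}\theta).$$
In each iteration it sends $\theta$ to the leaders and receives their summands. It sends them the last iterate as $\theta^{\rm pool}$.

If the total cost is about to exceed the bound in Theorem 3, or a number does not fit in a packet, the server halts communication and the agents play arbitrarily.

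## D Proof of Theorem 3

The *good event* is that Lemma A.1 holds and that every concentration bound below holds. Each of these bounds fails with conditional probability at most $T^{-10}$, given no earlier failure. The good event thus has probability $1-O(T^{-8})$.

**Lemma D.1.** *On the good event, every call satisfies $\|V_{t_e}^{-1}\tilde b_e-\theta^*\|_{V_{t_e}}^2=\tilde O(d)$.*

*Proof.* Condition on the history before the call, and write $t=t_e$. The $\hat\rho_i$ are independent, with means $\rho_i$. A uniform sign vector $\sigma$ satisfies $\mathbb E\langle\sigma,x\rangle^2\langle\sigma,\rho\rangle^2\le3\|x\|^2\|\rho\|^2$. Since $n_i\ge\|\rho_i\|^2$, it follows that $\mathrm{Cov}(\hat\rho_i)\preceq3I$. Define
$$F_e=V_t^{-1/2}\sum_iV_{t,g(i)}^{1/2}(\hat\rho_i-\rho_i).$$
Then $\mathbb E\|F_e\|^2\le3\,\mathrm{tr}(V_t^{-1}\sum_iV_{t,g(i)})=3d$.

Each coordinate $f$ of $F_e$ is a polynomial of degree at most two in the signs. Hypercontractivity [19, Theorem 9.21] gives $\|f\|_{L^q}\le(q-1)\|f\|_{L^2}$ for $q\ge2$. By the triangle inequality in $L^{q/2}$, $(\mathbb E\|F_e\|^q)^{2/q}\le3q^2d$. Markov's inequality with $q=10\ln T$ gives $\|F_e\|=O(\sqrt d\log T)$, except with probability $T^{-10}$.

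Let $b_t=\sum_{s\le t}\sum_ix_{s,i}y_{s,i}$. By construction,
$$\tilde b_e-b_t=\sum_{e'=e,e^-,\dots}V_{t_{e'}}^{1/2}F_{e'}.$$
There are $O(\log T)$ terms and $V_{t_{e'}}\preceq V_t$, so $\|\tilde b_e-b_t\|_{V_t^{-1}}=\tilde O(\sqrt d)$. Finally, $b_t-V_t\theta^*=\sum x_{s,i}\eta_{s,i}-\theta^*$, and Lemma A.1 bounds its $V_t^{-1}$-norm by $\tilde O(\sqrt d)$. ∎

**Lemma D.2.** *On the good event, $\frac12V_{t_e}\preceq H_e\preceq2V_{t_e}$ for every $e$. In lazy mode, the Precondition steps of $J$ calls cost $\tilde O(GdJ+d^2)$ in total.*

*Proof.* The eager case follows from Lemma A.3. For the lazy case we use induction on $e$. Write
$$H=H_{e^-}\succeq I/2,\qquad \Delta=V_{t_e}-V_{t_{e^-}}=\sum_aaa^\top,\qquad K_l=H+\alpha_l\Delta.$$
Since $\Delta\preceq T^2I$, we have $H\preceq K_0\preceq2H$. Also $K_{l-1}\preceq K_l\preceq2K_{l-1}$.

Suppose $\frac12K_{l-1}\preceq\tilde K_{l-1}\preceq2K_{l-1}$, as holds for $l=1$. A normalized sign matrix with $O(\log T)$ rows preserves the squared norms of $T^2$ fixed vectors within a factor $3/2$, except with probability $T^{-10}$ [20]. Hence, for all $a$,
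$$\tfrac14\|a\|_{K_l^{-1}}^2\le\|S\tilde K_{l-1}^{-1/2}a\|^2\le8\|a\|_{K_l^{-1}}^2. \tag{4}$$

The matrix $K_l^{-1/2}(\tilde K_l-K_l)K_l^{-1/2}$ is a sum of independent centered terms, one for each $a$. Terms with $\pi_a=1$ vanish. By (4), the others have norm at most $\zeta=4\varepsilon^2/(c_2\ln T)$. Their variances sum to at most $\zeta K_l^{-1/2}\alpha_l\Delta K_l^{-1/2}\preceq\zeta I$.

The matrix Bernstein inequality [21] bounds the probability that such a sum has norm above $x$ by $2d\exp(-x^2/(2\zeta+2\zeta x/3))$. For $x=\varepsilon/2$ and large $c_2$, this is at most $T^{-10}$. So $(1-\varepsilon)K_l\preceq\tilde K_l\preceq(1+\varepsilon)K_l$, which continues the induction on $l$.

Thus $H_e$ is within a factor $1\pm\varepsilon$ of $H_{e^-}+\Delta$. The chain $e,e^-,\dots$ has at most $1+\log_2T$ links, so $\frac34V_{t_e}\preceq H_e\preceq\frac43V_{t_e}$.

By (4) and the Chernoff bound, round $l$ uploads $\tilde O(1+\mathrm{tr}(\alpha_lK_l^{-1}\Delta))$ vectors. This trace equals $\sum_\mu\alpha_l\mu/(1+\alpha_l\mu)$, summed over the eigenvalues $\mu$ of $H^{-1}\Delta$. It increases with $\alpha_l$, so it is at most
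$$\mathrm{tr}((H+\Delta)^{-1}\Delta)\le2\,\mathrm{tr}(V_{t_e}^{-1}\Delta)\le2\ln\frac{\det V_{t_e}}{\det V_{t_{e^-}}}.$$
By Fact 1.3, these logarithms sum to $\tilde O(d)$ over all calls. The uploads therefore cost $\tilde O(dJ+d^2)$. The matrices sent to the leaders cost $\tilde O(GdJ)$. ∎

**Proof of Theorem 3.** We work on the good event.

**Regret:** The operator $\frac12H_e^{-1}V_{t_e}$ is self-adjoint for the inner product defined by $V_{t_e}$, with eigenvalues in $[\frac14,1]$. Each iteration of Solve therefore shrinks the $V_{t_e}$-distance to $V_{t_e}^{-1}\tilde b_e$ by a factor $3/4$. The initial distance is polynomial in $T$, so the final distance is at most $1$. With Lemma D.1,
$$\|\theta^{\rm pool}-\theta^*\|_{V_\tau}^2=\tilde O(d). \tag{5}$$
This also holds for $\tau=0$.

In lazy mode, the trigger ensures $\sum_g\Gamma_g(\tau,t)<2N$ at the end of each step. From (2) and $V_{\tau,g}\preceq V_{t,g}$,
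$$\|\hat\theta_{t,g}-\theta^*\|_{V_{t,g}}\le\|\theta^{\rm pool}-\theta^*\|_{V_{\tau,g}}+\Big\|\sum_{\tau<s\le t}x_{s,g}\bar\eta_{s,g}\Big\|_{V_{t,g}^{-1}}.$$
Square, multiply by $m$ and sum over $g$. By (5) and Lemma A.1, $\widehat E_t=\tilde O(d+N+G)=\tilde O(N)$.

In eager mode, $\overline W_t\succeq\overline W_\tau$ and $\det\overline W_t\le2\det\overline W_\tau$ at the end of each step. Hence $V_t\preceq2\overline W_t\preceq4\overline W_\tau\preceq4V_\tau$, and (5) gives $\widehat E_t=\tilde O(d)$.

In both modes, Lemma A.4 gives $\widetilde E_t=\tilde O(N)$. Lemma A.2 then gives regret $\tilde O(\sqrt{NdMT})$.

**Communication:** Let $J$ be the number of calls. In lazy mode, $\sum_g\Gamma_g(0,t)$ grows by at least $N$ between calls, so $J=\tilde O(Gd/N)$. The trigger uses at most $2G$ reports per call, and fewer than $G$ after the last call. In eager mode, $\det\overline W_t$ doubles between calls, so $J=\tilde O(d)$. Uploading the probes costs $\tilde O(Gd^2)$.

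In both modes $J=\tilde O(d)$, so announcing the calls costs $\tilde O(Md)$.

For Collect, split $\rho_i$ into a noise part and a prediction-error part. The squared norm of the second part is at most $\sum_{s\in I_e}(\langle x_{s,g},\theta^*\rangle-\hat y_{s,g})^2$. Clipping does not increase any error, and it bounds the term $s=t_e$ by $4$. With Lemma A.1,
$$\|\rho_i\|^2\le2\Gamma_g(t_{e^-},t_e)+40\ln T+2\|\tilde\theta_{t_e-1,g}-\theta^*\|_{V_{t_e-1,g}}^2+8.$$
Sum over agents and calls, using Fact 1.3 for the first term. The cost of Collect is $\tilde O(Md+MJ+NJ)=\tilde O(Md+d^2)$.

Precondition and Solve cost $\tilde O(GdJ+d^2)$, and the labels cost $\tilde O(Md)$. These add up to the stated bounds. So the server does not halt on the good event, and the complementary event adds $O(1)$ to the expected regret. ∎

**Finite precision:** On the good event, all transmitted numbers, all matrices that are inverted, and their inverses have norms polynomial in $T$. Round transmitted numbers to a sufficiently small fixed negative power of $T$. The lemmas are applied to the actual history, so only the direct effect of each rounding matters.

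- Labels are handled as in Appendix A.
- Rounding in Collect changes $\tilde b_e$ by at most $1$ in the $V_{t_e}^{-1}$-norm.
- Rounding $S\tilde K_{l-1}^{-1/2}$ changes the middle of (4) by a relative error of at most $1/10$. The constants in (4) leave room for this.
- Rounding uploaded vectors changes $\tilde K_l$ or $\overline W_t$ by at most $\varepsilon/4$ in operator norm. The choice $x=\varepsilon/2$ absorbs this for $\tilde K_l$. The server's rounded $\overline W_t$ still increases with $t$, so the eager analysis changes only by constants.
- Errors in Solve are contracted by $3/4$ per iteration, so they total at most four times the error of one iteration.

Packets of $O(\log T)$ bits therefore suffice.

## E Proof of Theorem 4

Let $n=\lfloor d/2\rfloor$. We prove the following statement, for a small constant $c_1$ depending on $\kappa$.

**Proposition E.1.** *Let $d\ge d_0$ and $T\ge d^{13}$. Let $r,k\ge1$ be integers with $rk\le n/200$. Every protocol with expected cost $C\le c_1Grd$ has expected regret $\Omega(k\sqrt{rGMT})$ on some instance whose action sets have at most $2^k$ elements.*

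Theorem 4 follows by taking $r=\max\{1,\lceil C/(c_1Gd)\rceil\}$ and $k=\lfloor n/(200r)\rfloor$. For small $c$ and large $d_0$ we have $k\ge1$, and the regret is $\Omega(d\sqrt{GMT/r})$.

### E.1 Two Analytic Facts

Let $\phi(v)=\frac v2\mathbf 1\{|v|\le1\}$.

**Fact 3.** *There are an absolute constant $A\ge1$ and a function $\psi(v)=\int\hat\psi(t)e^{2\pi itv}dt$ with $\|\phi-\psi\|_1\le\frac14$, such that $|\hat\psi|\le1$ and $\hat\psi$ is supported on $1/A\le|t|\le2A$.*

*Proof.* Take a real Schwartz function $K$ whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Put $K_a(v)=aK(av)$ and $\psi=\phi*K_A-\phi*K_{1/A}$. Then $\hat\psi$ has the required support.

As $A\to\infty$, $\phi*K_A\to\phi$ in $L^1$. Since $\int\phi=0$, we also have $\|\phi*K_{1/A}\|_1\le\|K'\|_1/A$. Fix $A$ so large that $\|\phi-\psi\|_1\le\frac14$. Then $|\hat\psi|\le\|\psi\|_1\le\frac34$. ∎

**Fact 4 (large sieve [22]).** *If real numbers $\alpha_w$ are pairwise at distance at least $\delta$ modulo $1$, the matrix $(e^{2\pi i\alpha_wu})_{w,\ 0\le u<R}$ has squared operator norm at most $R+1/\delta$.*

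### E.2 The Instance

Set
$$Q=\lfloor T^{1/13}\rfloor\ge d,\quad R=rQ,\quad D=4AR,\quad T_0=\lfloor T/r\rfloor,\quad \epsilon=\frac1{400\sqrt{mT_0}}.$$
There are $r$ phases of $T_0$ steps. Any remaining steps have action set $\{0\}$.

Draw the following independently and uniformly:

- vectors $P=(p_1,\dots,p_r)$, each in $\{0,\dots,Q-1\}^n$;
- bits $s=(s_1,\dots,s_r)$, each in $\{0,1\}$;
- for each group $g$, phase $j$ and index $h\le k$, a pair $(u,\xi)$ in $\{0,\dots,R-1\}^n\times[-1,1]$.

Let $w_j=\sum_{l\le j}s_lp_l\in\{0,\dots,R-1\}^n$. For a pair $(u,\xi)$ of phase $j$, define the *generator*
$$z=\big(u;\ \underbrace{0,\dots,0}_{j},\langle u,p_{j+1}\rangle,\dots,\langle u,p_r\rangle;\ \langle u,w_j\rangle-D\xi\big).$$
Let $\vartheta=(w_r;-s_1,\dots,-s_r;-1)$, and pad both vectors with zeros to dimension $d$. Then
$$\langle z,\vartheta\rangle=\langle u,w_r\rangle-\sum_{l>j}s_l\langle u,p_l\rangle-\langle u,w_j\rangle+D\xi=D\xi.$$

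Put $Y=d^{3/2}R^2$. For large $d$, $\|z\|\le Y$ and $\|\vartheta\|\le\sqrt dR$. Throughout a phase, a group with generators $z_1,\dots,z_k$ has the actions
$$x_a=\frac1{kY}\sum_ha_hz_h,\qquad a\in\{\pm1\}^k.$$
Let $\theta^*=(\epsilon kY/D)\vartheta$. Since $\epsilon\le\frac14\sqrt{r/T}$,
$$\|\theta^*\|\le\epsilon kd^2R^2\le\frac{kr^{5/2}d^2Q^2}{4\sqrt T}\le\frac{Q^{13/2}}{4\sqrt T}\le\frac14.$$

The action $x_a$ has mean $\epsilon\sum_ha_h\xi_h$. Rewards lie in $\{\pm\frac12\}$, and each is produced from its mean and an independent uniform seed. We show a group its generators at the start of the phase, which can only help it. If several $a$ give the same action, a fixed rule selects one.

The key property is that the action sets and reward laws of phases $1,\dots,j$ do not involve $s_{j+1},\dots,s_r$.

Call $(g,j,h)$ a *target*, and write $(u,\xi)$ for its pair. Let $\bar a$ be the average of $a_h$ over the $mT_0$ pulls of group $g$ in phase $j$. Averaged over the instance,
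$$\mathbb E\,REG(T)=\epsilon mT_0\sum_{\text{targets}}\mathbb E\big[|\xi|-\bar a\xi\big]. \tag{6}$$

Entropies below are in bits. Let $\Lambda=n\log_2Q$, so that $Bd=O(\kappa\Lambda)$. Cut the slots into phases at the moments when new generators are shown. Let $\Pi_{g,j}$ be the record of the links of group $g$ in phase $j$, and let $\ell_{g,j}$ be its code length. By Fact 2, for small $c_1$ and large $d_0$,
$$\frac1{Gr}\sum_{g,j}\mathbb E\,\ell_{g,j}\le\frac{4BC}{Gr}+1\le\frac\Lambda{2000}. \tag{7}$$

### E.3 The Hidden Vector Remains Uncertain

Let $\Omega$ consist of all coins, reward seeds and pairs $(u,\xi)$. Let $Z_g$ list $\langle u,p_l\rangle$ for all $rk$ vectors $u$ of group $g$ and all $l\le r$. Each entry is an integer in $[0,Q^4)$, so
$$H(Z_g)\le4r^2k\log_2Q\le r\Lambda/50.$$

Fix a target. Obtain $\Omega'$ from $\Omega$ by deleting the target's pair and the reward seeds of group $g$ in phase $j$. Obtain $Z'$ from $Z_g$ by deleting the entries of the target's vector $u$. Set
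$$U'=(\Omega',Z',p_{>j},s_{<j},\Pi_{g,<j}),\qquad U=(U',s_j).$$
The record $\Pi_{g,<j}$ is a function of $(\Omega',P,s_{<j})$. Consequently:

- $s_j$ is independent of $(U',P)$;
- the target's pair and the deleted seeds are independent of $(U,P)$.

Let $\bar w=w_j\bmod Q$, taken coordinatewise. Let $\mathcal E$ be the event that the realized value of $\bar w$ has conditional probability at most $Q^{-n/4}$ given $U$. This event is determined by $(U,P)$.

**Lemma E.2.** *The average of $\Pr(\mathcal E)$ over all targets is at least $1/5$.*

*Proof.* Let $\Pi_g=(\Pi_{g,j})_j$ and $\chi_{g,j}=H(p_j\mid p_{>j},s,\Omega,Z_g,\Pi_g)$. Since $P$ is independent of $(s,\Omega)$, the chain rule gives
$$\sum_j\chi_{g,j}\ge r\Lambda-H(Z_g)-H(\Pi_g).$$
We have $H(\Pi_g)\le\sum_j\mathbb E\,\ell_{g,j}$. By (7), the average of $\chi_{g,j}$ is at least $0.97\Lambda$.

The vectors $w_{j-1}\bmod Q$ and $(w_{j-1}+p_j)\bmod Q$ together determine $p_j$. Since $s_j$ is a fair bit independent of $(U',P)$,
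$$\begin{aligned}H(\bar w\mid U)&=\tfrac12H(w_{j-1}\bmod Q\mid U')+\tfrac12H\big((w_{j-1}+p_j)\bmod Q\mid U'\big)\\&\ge\tfrac12H(p_j\mid U')\ge\tfrac12\chi_{g,j}.\end{aligned}$$
The last step holds because $U'$ is a function of the variables conditioned on in $\chi_{g,j}$.

Given $U$, the vector $\bar w$ takes at most $Q^{n/4}$ values outside $\mathcal E$, and at most $Q^n$ values in all. Hence $H(\bar w\mid U)\le1+\Lambda/4+\Lambda\Pr(\mathcal E)$. On average, $\Pr(\mathcal E)\ge0.485-0.25-1/\Lambda\ge1/5$. ∎

### E.4 A Short Record Does Not Remove the Mask

Call a record *short* if its code length is at most $\Lambda/20$. There are at most $Q^{n/20}$ short records. Let $\mathcal S$ be the event that $\Pi_{g,j}$ is short.

**Lemma E.3.** *For every target, $\mathbb E[\bar a\xi\,\mathbf 1_{\mathcal E\cap\mathcal S}]\le\frac14\Pr(\mathcal E)+\frac2{100}$.*

*Proof.*

**Removing $\xi$ from the rewards.** Consider a modified experiment in which the term $\epsilon a_h\xi$ is dropped from the reward means of group $g$ in phase $j$. Write $\mathbb E_0$ for its expectation.

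Condition on $P,s,\Omega'$ and the target's pair. Then $\mathcal E$ is fixed. Both $\bar a$ and $\mathcal S$ are the same functions of the group's $mT_0$ rewards in the two experiments. By (3) and the chain rule, the two laws of these rewards have relative entropy at most $\frac{16}3mT_0\epsilon^2$. By Pinsker's inequality, passing from $\mathbb E$ to $\mathbb E_0$ changes our expectation by at most $\sqrt{32/3}/400<1/100$.

**Separating the two sides.** In the modified experiment, fix $U$ and the deleted seeds. Put
$$y=\langle u,w_j\rangle/D-\xi.$$
It lies in the interval $I=[-1,nR]$, whose length is at most $Q^3$.

The group's earlier history and its other generators in this phase are determined by $U$. The target's generator is determined by $(U,u,y)$, because $U$ contains $p_{>j}$. The group's rewards no longer involve $\xi$. So its behavior in phase $j$ depends only on $(u,y)$ and on the packets it receives. The behavior of the server and the other groups depends only on $P$ and on the packets from group $g$.

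For a record $\pi$, let $\mathcal A_\pi$ be the set of $(u,y)$ for which the group, fed the incoming packets of $\pi$, sends exactly the outgoing packets of $\pi$. Define the set $\mathcal B_\pi$ of values of $P$ in the same way for the other side. The record equals $\pi$ exactly when $(u,y)\in\mathcal A_\pi$ and $P\in\mathcal B_\pi$.

The two sides determine the record slot by slot. Hence *every* triple $(u,y,P)$ satisfies these two conditions for at most one $\pi$, even if the triple cannot occur in the instance.

Let $f_\pi(u,y)\in[-1,1]$ be the resulting value of $\bar a$ on $\mathcal A_\pi$, and $0$ elsewhere. Define
$$F(u,y,P)=\mathbf 1_{\mathcal E}\sum_{\pi\text{ short}}f_\pi(u,y)\mathbf 1_{\mathcal B_\pi}(P).$$
Then $|F|\le\mathbf 1_{\mathcal E}$ everywhere. Changing variables from $\xi$ to $y$, the conditional expectation to be bounded is
$$\int_I\mathbb E_{u,P}\Big[F(u,y,P)\,\phi\big(\langle u,w_j\rangle/D-y\big)\Big]dy. \tag{8}$$
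Here $u$ is uniform and independent of $P$, and $P$ has its conditional law given $U$. Replacing $\phi$ by $\psi$ changes (8) by at most $\frac14\Pr(\mathcal E\mid U)$.

**Bounding each frequency.** Expand $\psi$ as a Fourier integral. Fix $\pi$, $y$ and a frequency $t$ with $1/A\le|t|\le2A$. Let
$$\nu(w)=\Pr(w_j=w,\ \mathcal E,\ P\in\mathcal B_\pi\mid U).$$
By the definition of $\mathcal E$, $\nu(w)\le Q^{-n/4}$ for every $w$. Since $\sum_w\nu(w)\le1$, we get $\|\nu\|_2\le Q^{-n/8}$.

Let $\Phi=(e^{2\pi ituw/D})_{0\le u,w<R}$. The points $tw/D$ lie in an interval of length at most $1/2$, with spacing $|t|/D$. By Fact 4, $\|\Phi\|^2\le R(1+4A^2)$. Since $\|f_\pi(\cdot,y)\|_2\le R^{n/2}$,
$$\Big|\mathbb E_{u,P}\big[f_\pi(u,y)\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal B_\pi}e^{2\pi it\langle u,w_j\rangle/D}\big]\Big|=R^{-n}\big|f_\pi(\cdot,y)^\top\Phi^{\otimes n}\nu\big|\le(1+4A^2)^{n/2}Q^{-n/8}.$$

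Sum over short records, and integrate over $y$ and $t$. With $\psi$ in place of $\phi$, the absolute value of (8) is at most
$$Q^{n/20}\cdot Q^3\cdot4A\cdot(1+4A^2)^{n/2}Q^{-n/8}.$$
Since $Q\ge d\ge d_0$ and $n=\lfloor d/2\rfloor$, this is below $1/100$. Averaging over $U$ and the seeds completes the proof. ∎

**Proof of Proposition E.1.** The variable $\xi$ is independent of $\mathcal E$, and $\mathbb E|\xi|=\frac12$. By Lemma E.3,
$$\mathbb E[\bar a\xi]\le\tfrac12\Pr(\mathcal E^c)+\Pr(\mathcal S^c)+\tfrac14\Pr(\mathcal E)+\tfrac2{100}.$$
Therefore
$$\mathbb E\big[|\xi|-\bar a\xi\big]\ge\tfrac14\Pr(\mathcal E)-\Pr(\mathcal S^c)-\tfrac2{100}.$$

By (7) and Markov's inequality, $\Pr(\mathcal S^c)$ is at most $1/100$ on average over targets. With Lemma E.2, the average of the right-hand side is at least $\frac1{20}-\frac3{100}=\frac1{50}$.

There are $Grk$ targets, so (6) gives
$$\mathbb E\,REG(T)\ge\frac{Grk\sqrt{mT_0}}{20000}=\Omega\big(k\sqrt{rGMT}\big).$$
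The instance is drawn independently of the protocol. Hence some fixed instance has at least this expected regret. ∎
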